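# Approximating the Instability Radius of Discrete-Time SISO Systems: A Quasi-Polynomial Algorithm and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust instability radius (RIR) of an unstable plant is the infimum of the $\mathcal H_\infty$ norms of the stable perturbations that stabilize it. This paper studies the cost of computing it for single-input-single-output (SISO) discrete-time plants with rational coefficients, with no restriction on the order of the perturbation. Given a coprime factorization with condition bound $\kappa$, we compute a finite RIR $\rho$ to accuracy $\varepsilon$, together with a near-optimal perturbation. The running time is polynomial in the input length $L$ and quasi-polynomial in $\kappa+\rho+1/\varepsilon$. When $\rho$ may be exponentially large, we prove that approximating it within a factor $2^{L^d}$ is NP-hard for every fixed $d$. So is approximating $\log\rho$ within some fixed power of $L$, even if $\kappa$ is polynomially bounded. Finally, for plants with many peak-gain frequencies, it is NP-hard to decide whether the RIR equals its small-gain lower bound.

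## 1 Introduction

For a stable system, the size of the smallest destabilizing perturbation is the reciprocal of the peak gain, and it is easy to compute. The corresponding quantity for an unstable system is the robust instability radius (RIR). It was introduced in [1] to measure how much unmodeled dynamics a biological oscillator tolerates before its equilibrium becomes stable.

Finding the RIR is the same as finding a stable stabilizing controller of least norm. Whether any such controller exists is settled by the parity interlacing property (PIP) [2]. However, these controllers form a nonconvex set, and the order they need is not bounded in terms of the order of the plant [3]. Design methods therefore typically use sufficient conditions [4] or local optimization [5]. The classical interpolation approach to the related sensitivity problem takes a logarithm and leaves a search over its integer branches [6, 7].

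Hara et al. [8] in continuous time, and Kao, Khong, Hara and Lin [9] in discrete time, asked when the RIR equals the reciprocal of the peak gain. For plants with one or two unstable poles and a unique peak, they obtained nearly matching conditions on the phase change rate at the peak. Networks are treated in [10]. These results do not give the RIR of a general plant, nor do they say whether a comparably simple test for exactness exists in general.

This paper addresses both questions for SISO plants with rational coefficients.

1. For a well-conditioned plant whose RIR is of moderate size, the RIR and a globally near-optimal perturbation can be computed in quasi-polynomial time (Theorem 1). The numbers of unstable poles, unstable zeros and peaks are arbitrary.
2. Without the restriction on size, even the logarithm of the RIR is NP-hard to approximate within a fixed power of the input length (Theorem 2).
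3. When the numbers of peaks and unstable poles are unrestricted, deciding whether the small-gain bound is exact is NP-hard (Theorem 3).

The hardness results for static output feedback [11, 12] and for rational approximation [13] limit the order of the unknown system. Here the order is free, and stability of the perturbation is its only structural constraint.

Section 2 fixes notation, and Section 3 gives two stabilization criteria. The main results are in Section 4. The first two rest on problems about zero-free functions, which are solved in Section 5. Section 6 gives an application to sensitivity reduction, and Section 7 concludes. Technical lemmas are proved in the appendices.

## 2 Notation and Terminology

The open unit disk is $\mathbb D$ and its boundary is $\mathbb T$. Transfer functions are written in the delay variable $\lambda=z^{-1}$. Thus $\mathcal{RH}_\infty$ consists of the real rational functions with no poles in $\overline{\mathbb D}$, and $\mathcal H_\infty$ of the bounded analytic functions on $\mathbb D$. A function is *real* if $f(\bar\lambda)=\overline{f(\lambda)}$, and $\|f\|$ is its supremum norm on $\mathbb T$. A *unit* is an element of $\mathcal{RH}_\infty$ with no zeros in $\overline{\mathbb D}$.

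Let $\mathcal G$ be the set of real rational $g$ that are proper (finite at $\lambda=0$), have no poles on $\mathbb T$, and have a pole in $\mathbb D$. Write
$$g=N/D,\qquad NX+DY=1,\qquad N,D,X,Y\in\mathcal{RH}_\infty. \tag{1}$$
A *condition bound* for (1) is a number $\kappa$ that bounds the norms of $N$, $D$, $X$, $Y$, $dN/d\lambda$ and $dD/d\lambda$.

The set $\mathbb S(g)$ of stable perturbations that internally stabilize $g$ in positive feedback consists of the $\delta\in\mathcal{RH}_\infty$ for which $D-N\delta$ is a unit [14]. The RIR is
$$\rho_*(g):=\inf_{\delta\in\mathbb S(g)}\|\delta\|.$$
It is finite exactly when $g$ has the PIP [2]. Rouché's theorem gives $\rho_*(g)\ge1/\|g\|$, and $g$ has *exact RIR* if equality holds.

In Sections 3.2 and 5.3 and in the appendices, functions are written in the variable $s=(1-\lambda)/(1+\lambda)$. This maps $\mathbb D$ onto the open right half-plane $\mathbb C_+$, and $\lambda=0$ to $s=1$.

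Running times refer to the Turing model. A rational function is given by the rational coefficients of its numerator and denominator, in binary. We use two NP-complete problems [15].

- EXACT COVER: given a 0/1 matrix $E$ with no zero column, is there a 0/1 vector $x$ with $Ex=\mathbf 1$?
- PARTITION: given positive integers $w_1,\dots,w_m$, are there signs $\sigma_i$ with $\sum\sigma_iw_i=0$?

## 3 Stabilization from Approximate and Marginal Solutions

### 3.1 Criterion for approximate stabilization

The first lemma shows that $D-N\delta$ need only be close to a zero-free function. It is a form of the standard perturbation argument for coprime factors [14].

**Lemma 1.** *Let $\delta,u\in\mathcal H_\infty$ be real, with $u$ zero-free in $\mathbb D$. Put $e:=D-N\delta-u$ and suppose $\|e\|\|Y\|<1$. Then*
$$\rho_*(g)\le\frac{\|\delta\|+\|e\|\|X\|}{1-\|e\|\|Y\|}. \tag{2}$$
*If $\delta\in\mathcal{RH}_\infty$ and $u$ is a unit, then $\hat\delta:=(\delta+eX)/(1-eY)$ belongs to $\mathbb S(g)$, and $\|\hat\delta\|$ is at most the right side of (2).*

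*Proof.* The second statement follows from $D-N\hat\delta=u/(1-eY)$. For the first, replace $\delta$ and $u$ by sufficiently long Taylor sections of $\delta(r\lambda)$ and $u(r\lambda)$, where $r<1$. The new $u$ is a unit. Since $N$ and $D$ are uniformly continuous on $\overline{\mathbb D}$, the norms of $\delta$ and $e$ increase by at most $o(1)$ as $r\to1$. ∎

### 3.2 Criterion for multiple peak-gain frequencies

By *peak data* we mean a finite nonempty family of real triples $(\nu_k,\xi_k,\xi_k')$, with distinct $\nu_k$, that is invariant under $(\nu,\xi,\xi')\mapsto(-\nu,-\xi,\xi')$. Its Loewner matrix $\Lambda$ is given by
$$\Lambda_{kk}=\xi_k',\qquad \Lambda_{kl}=\frac{\xi_k-\xi_l}{\nu_k-\nu_l}\quad(k\ne l).$$
A set $S$ of nodes $\nu_k$ is *symmetric* if $S=-S$. We write $\Lambda_S$ for the corresponding principal submatrix.

A real rational $g(s)$ *realizes* the data if two conditions hold. First, $|g|<1$ at infinity and on the imaginary axis except at the points $j\nu_k$. Second, $W:=(g-1)/(g+1)$ satisfies
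$$W(j\nu_k+x)=j\xi_k+\xi_k'x+c_kx^2+O(x^3),\qquad \operatorname{Re}c_k>0. \tag{3}$$
Thus $\|g\|=1$, the $\nu_k$ are the peak-gain frequencies, and $1-|g|$ vanishes to exactly second order at each of them.

The next lemma is a version of the classical construction in boundary Nevanlinna–Pick interpolation [16]. A direct proof is in Appendix A.

**Lemma 2.** *Peak data with nonsingular $\Lambda$ are realized by a function whose number of poles in $\mathbb C_+$ equals the number of positive eigenvalues of $\Lambda$. For rational data, this function has rational coefficients and is computable in polynomial time.*

**Proposition 1.** *Let $g\in\mathcal G$ have $n$ unstable poles and realize peak data with Loewner matrix $\Lambda$.*

1. *If $\rho_*(g)=1$, then $\Lambda_S\succeq0$ for some symmetric set $S$ of $n$ nodes.*
2. *If $\Lambda_S\succ0$ for some symmetric set $S$ of $n$ nodes, then $\rho_*(g)=1$.*

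*Proof.* (1) Take $\delta_i\in\mathbb S(g)$ with $\|\delta_i\|\to1$, and $t_i\to1$ with $\|t_i\delta_i\|<1$. Along a subsequence, $\delta_i\to\delta$ locally uniformly, and $\|\delta\|\le1$. The function $D-N\delta$ is not identically zero, because $|g\delta|<1$ almost everywhere on the boundary. By Hurwitz's theorem it is zero-free in $\mathbb C_+$.

By Rouché's theorem, $D-t_iN\delta_i$ has $n$ zeros in $\mathbb C_+$, and these must leave every compact set. Since $|g|>1$ at these zeros, they accumulate only at the peaks. At these zeros $W$ agrees, counting multiplicity, with $(1-t_i\delta_i)/(1+t_i\delta_i)$, which has positive real part.

For $\operatorname{Re}x>0$, (3) and the identity $x^2=2x\operatorname{Re}x-|x|^2$ give
$$\frac{\operatorname{Re}W(j\nu_k+x)}{\operatorname{Re}x}=\xi_k'+2\operatorname{Re}(c_kx)-\big(\operatorname{Re}c_k+O(|x|)\big)\frac{|x|^2}{\operatorname{Re}x}. \tag{4}$$
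Suppose two zeros $j\nu_k+x_1$ and $j\nu_k+x_2$, possibly coincident, approach the same peak. The divided difference of $W$ at them is
$$\xi_k'+c_k(x_1+x_2)+O(|x_1|^2+|x_2|^2).$$
By the Schwarz–Pick inequality, its modulus is at most the geometric mean of the two quotients (4). Its real part is therefore at most their arithmetic mean. This yields
$$\sum_{a=1,2}\frac{|x_a|^2}{\operatorname{Re}x_a}=O\big(|x_1|^2+|x_2|^2\big),$$
which is impossible as $x_1,x_2\to0$.

Along a further subsequence, the zeros thus converge to $n$ distinct peaks, which form a symmetric set $S$. The Pick matrix $[(W(s_k)+\overline{W(s_l)})/(s_k+\bar s_l)]$ at the zeros is positive semidefinite. Its off-diagonal entries tend to $\Lambda_{kl}$. By (4), its diagonal entries have upper limit at most $\Lambda_{kk}$. Hence $\Lambda_S\succeq0$.

(2) Apply Lemma 2 to the data $(\nu_k,-\xi_k,-\xi_k')$ on $S$, whose Loewner matrix is negative definite. We obtain a stable $\delta$ with $\|\delta\|=1$ that agrees with $1/g$ to first order on $S$. Near each of these peaks, $g\delta=1+cx^2+O(x^3)$. Here $\operatorname{Re}c>0$, because $|g\delta|\le|g|$ on the axis.

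As $t\uparrow1$, the equation $tg\delta=1$ therefore has a root $x\sim\sqrt{(1-t)/c}$ in $\mathbb C_+$ near each peak of $S$. These roots exhaust the $n$ zeros of $D-tN\delta$ in $\mathbb C_+$. By Hurwitz's theorem, $D-N\delta$ is zero-free there. Lemma 1 with $e=0$ gives $\rho_*(g)\le1$. ∎

**Remark 1.** In terms of the discrete-time frequency $\omega$ and the phase $\theta_g$, we have $\nu=\tan(\omega/2)$ and $\xi=\tan(\theta_g/2)$. For $S=\{\pm\nu\}$, the inequality $\Lambda_S\succ0$ reads $\theta_g'(\omega)>|\sin\theta_g(\omega)/\sin\omega|$. This is the phase change rate condition of [9].

## 4 Main Results

### 4.1 Approximation of the RIR

The first theorem solves minimum-norm strong stabilization globally, to a prescribed accuracy.

**Theorem 1.** *There is a deterministic algorithm with the following property. Its input consists of a factorization (1) with rational coefficients, a condition bound $\kappa$, and rationals $\gamma>0$ and $0<\varepsilon<1$, of total length $L$. It runs in time*
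$$L^{O(1)}\exp\!\big(O(\log^3(\kappa+\gamma+2/\varepsilon))\big). \tag{5}$$
*It either reports correctly that $\rho_*(g)\ge\gamma$, or returns $\delta\in\mathbb S(g)$ with $\|\delta\|\le\gamma+\varepsilon$.*

*If $\rho_*(g)$ is finite, one can compute it within $\varepsilon$, and find $\delta\in\mathbb S(g)$ with $\|\delta\|\le\rho_*(g)+\varepsilon$, in the time (5) with $\gamma=\rho_*(g)$.*

*Proof.* Let $\Gamma_0$ be a large absolute constant, and put
$$\Gamma:=\lceil\Gamma_0+\kappa+\gamma+1/\varepsilon\rceil,\qquad \eta:=\Gamma^{-5}. \tag{6}$$
Proposition 2 in Section 5 either certifies $\rho_*(g)\ge\gamma$, or supplies a polynomial $\delta$ and a polynomial unit $u$ with $\|\delta\|\le\gamma+10\eta$ and $\|D-N\delta-u\|\le10\eta$. In the second case, Lemma 1 gives an explicit element of $\mathbb S(g)$ of norm at most
$$\frac{\gamma+10\eta+10\eta\kappa}{1-10\eta\kappa}\le\gamma+20\eta\Gamma^2\le\gamma+\varepsilon.$$
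For the last statement, run the algorithm with accuracy $\varepsilon/2$ and $\gamma=\varepsilon/2,\ \varepsilon,\ 3\varepsilon/2,\dots$ until it returns a perturbation. It must do so once $\gamma>\rho_*(g)$. ∎

The bound (5) involves the RIR itself rather than its number of digits. The next theorem explains why.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following problem is NP-hard for every fixed integer $d\ge1$. Given a strictly proper $g\in\mathcal G$ of length $L$ that has the PIP, and an integer $\gamma\ge2^{L^d}$, distinguish between*
$$\rho_*(g)\le\gamma\qquad\text{and}\qquad\rho_*(g)\ge\gamma^{L^c}.$$
*This remains true if a factorization (1) is supplied and $\kappa$, $\log\gamma$ and $\log\rho_*(g)$ are bounded above by a polynomial in $L$ that depends on $d$.*

*Proof.* Take an instance of EXACT COVER. By repeating columns, we may assume that it has $m-1$ columns and at most $m$ rows, with $m$ large. Proposition 3 in Section 5 produces an all-pass function $B$, depending on an integer parameter $R$. Let $B_0$ be its value at $\lambda=0$, and set
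$$N=\lambda B,\quad D=1+R^2B,\quad Y=1-\frac{R^2B}{1+R^2B_0},\quad X=\frac{1-DY}{N}. \tag{7}$$
Since $DY=1$ at the zeros of $N$, which are simple, $X$ is stable. The bounds in Proposition 3 show that $\kappa=R^5$ is a condition bound. The plant $g=N/D$ is strictly proper, and it lies in $\mathcal G$ by Rouché's theorem.

Because $|N|=1$ on $\mathbb T$, the relation $u=D-N\delta$ implies $\big|\|u\|-\|\delta\|\big|\le1+R^2$. Every $\delta\in\mathbb S(g)$ gives a function $u$ in the set $\mathcal U$ of Proposition 3. Conversely, every $u\in\mathcal U$ gives a real $\delta\in\mathcal H_\infty$, to which Lemma 1 applies with $e=0$. Therefore
$$\Big|\rho_*(g)-\inf_{u\in\mathcal U}\|u\|\Big|\le1+R^2. \tag{8}$$

Put $\gamma=2^{9mR}$. By Proposition 3 and (8), $\rho_*(g)\le\gamma$ if an exact cover exists, and $\rho_*(g)\ge\gamma^m$ otherwise. In both cases $\rho_*(g)\le e^{R^2+2}$, so the PIP holds.

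Finally, $m\le L\le m^{1/c}$ for an absolute $c>0$, uniformly over the admissible values of $R$. Take $R$ to be a sufficiently high fixed power of $m$, which is admissible for large $m$. Then $R\ge L^d$, and the reduction runs in polynomial time. ∎

**Remark 2.** Unless P = NP, no polynomial-time algorithm approximates the RIR within a factor $2^{p(L)}$, for any polynomial $p$. Unless every problem in NP has a quasi-polynomial algorithm, $\gamma$ cannot be replaced by $\log(2+\gamma)$ in (5).

### 4.2 Testing for exact RIR

Proposition 1 asks for one peak per unstable pole. When there are more peaks than unstable poles, this selection can encode PARTITION. The following lemma is proved in Appendix B.

**Lemma 3.** *From an instance $w_1,\dots,w_m$ of PARTITION with $m\ge2$, one can compute in polynomial time rational peak data on $4m$ nodes with these properties.*

1. *The matrix $\Lambda$ is nonsingular and has exactly $2m$ positive eigenvalues.*
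2. *If a partition exists, then $\Lambda_S\succ0$ for some symmetric set $S$ of $2m$ nodes.*
3. *Otherwise, no symmetric set $S$ of $2m$ nodes has $\Lambda_S\succeq0$.*

**Theorem 3.** *It is NP-hard to decide whether a plant $g\in\mathcal G$ with rational coefficients has exact RIR. This holds even if $\|g\|=1$ and $1-|g|$ vanishes to exactly second order at every peak.*

*Proof.* Realize the data of Lemma 3 by Lemma 2. The resulting $g$ has $2m$ unstable poles. Replace $g(s)$ by $g(as)$, where $a\in\{1,\dots,2m+1\}$ is not a pole. This makes $g$ proper and multiplies $\Lambda$ by $a$. By Proposition 1, $\rho_*(g)=1$ if and only if a partition exists. ∎

**Remark 3.** This reduction uses exponentially close peaks and asserts no polynomial gap, so it is consistent with Theorem 1. It shows that, unless P = NP, the tests of [8, 9] have no polynomial-time extension to all plants that is both necessary and sufficient.

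## 5 Zero-Free Approximation and Interpolation

### 5.1 Problem reformulation and results

A real zero-free function on $\mathbb D$ has the form $\pm e^F$ with $F$ real and analytic. By Lemma 1, computing the RIR amounts to finding analytic $\delta$ and $F$ with $D-N\delta\approx\pm e^F$ on $\mathbb T$. This is a pointwise condition, and the first proposition exploits its locality.

**Proposition 2.** *Let $\Gamma$ and $\eta$ be as in (6). In the time (5), one can either certify that $\rho_*(g)\ge\gamma$, or find polynomials $\delta$ and $u$ with rational coefficients and degree $\Gamma^{O(1)}$ such that $u$ is a unit and*
$$\|\delta\|\le\gamma+10\eta,\qquad\|D-N\delta-u\|\le10\eta.$$

At the unstable zeros of the plant, $F$ is prescribed modulo $2\pi j$. The second proposition shows that the choice of branches can encode EXACT COVER with a large gap. Here $C_0$ is a sufficiently large absolute integer constant.

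**Proposition 3.** *Consider an instance of EXACT COVER with $m-1\ge1$ columns and at most $m$ rows. Put $K=C_0m^4$, and let $R$ be an integer with $K^8\le R\le e^{\sqrt K}$. In time $m^{O(1)}$ one can compute a nonconstant stable all-pass function $B$, with rational coefficients and simple zeros, such that*
$$0<|B_0|\le R^{-9},\qquad\|dB/d\lambda\|\le R,$$
*where $B_0$ is its value at $\lambda=0$, and such that the following holds. Let $\mathcal U$ be the set of real zero-free $u\in\mathcal H_\infty$ that equal $1$ at the zeros of $B$ and $1+R^2B_0$ at $\lambda=0$.*

1. *Some $u\in\mathcal U$ has $\|u\|\le e^{R^2+1}$.*
2. *If an exact cover exists, some $u\in\mathcal U$ has $\|u\|\le e^{5mR}$.*
3. *Otherwise, every $u\in\mathcal U$ has $\|u\|>e^{10m^2R}$.*

All constants implied by $O(\cdot)$ in this section and in Appendix C are absolute and do not depend on $\Gamma_0$ or $C_0$.

### 5.2 Proof of Proposition 2

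We describe $\delta$ and $F$ by short Taylor polynomials on small disks and search over these descriptions by dynamic programming. Dynamic programming across interfaces of logarithmic size is used for wavelet approximation in [17] and for hyperbolic graphs in [18].

*Step 1: a regular solution.* Put $h=\Gamma^{-7}$, $r=1-h$ and $\Delta=\{|\lambda|<1+h/2\}$. Suppose $\rho_*(g)<\gamma$. We claim that there are a sign $\varsigma$ and real functions $\delta,F$, analytic and bounded by $\Gamma^{16}$ on $\Delta$, such that
$$|\delta|\le\gamma,\quad \operatorname{Re}F\le2\log\Gamma,\quad|D-N\delta-\varsigma e^F|\le3\eta\quad\text{on }\mathbb T. \tag{9}$$

Take $\delta_0\in\mathbb S(g)$ with $\|\delta_0\|<\gamma$, write $D-N\delta_0=\varsigma e^{F_0}$, and set $\delta(\lambda)=\delta_0(r\lambda)$. On $\mathbb T$,
$$|D-N\delta-\varsigma e^{F_0(r\lambda)}|\le h\kappa(1+\gamma)\le\eta.$$
The function $P=2\log\Gamma-F_0$ has nonnegative real part, and $a=P(0)$ is real. The Herglotz representation gives
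$$\operatorname{Re}P\ge a(1-|\lambda|)/2,\qquad|P|\le2a/(1-|\lambda|).$$
If $a\ge\Gamma/h$, then $|e^{F_0(r\lambda)}|\le\Gamma^2e^{-\Gamma/2}\le\eta$ on $\mathbb T$, and we take $F\equiv\log\eta$. Otherwise we take $F(\lambda)=F_0(r\lambda)$, for which $|F|\le2\log\Gamma+4\Gamma/h^2\le\Gamma^{16}$ on $\Delta$. This proves the claim.

*Step 2: local descriptions.* For each power of two $w\in[h/8,1]$, consider the points of $(w/32)(\mathbb Z+j\mathbb Z)$ in $\Delta$ whose distance to $\partial\Delta$ lies in $[w/2,3w]$. Take the open disks of radius $w/8$ centered at these points. This gives a conjugation-invariant family of $O(1/h)$ disks with bounded overlap and the following properties.

- The concentric disks of half the radius cover $\Delta':=\{|\lambda|\le1+h/4\}$.
- The concentric disks of twice the radius lie in $\Delta$.
- A ray from the origin meets $O(1)$ disks for each $w$, and hence $O(\log\Gamma)$ disks in all.

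Put $\zeta=\Gamma^{-40}$. A *label* of a disk $U$ with center $a_U$ and radius $r_U$ is a pair $(\delta_U,F_U)$ of polynomials in $(\lambda-a_U)/r_U$ of degree at most $q=\lceil60\log_2\Gamma\rceil$. Their coefficients have modulus at most $2\Gamma^{16}$ and lie on the square grid of mesh $\zeta/(4q+4)$. Each disk has $\exp(O(\log^2\Gamma))$ labels.

Conjugate disks are always given conjugate labels. We impose two kinds of constraints.

- **(C1)** The labels of any two disks differ by at most $2\zeta$ on their intersection.
- **(C2)** On $U\cap\mathbb T$, we have $|\delta_U|\le\gamma+\eta$, $\operatorname{Re}F_U\le2\log\Gamma+1$, and $|D-N\delta_U-\varsigma e^{F_U}|\le4\eta$.

In the scaled variable, the $i$th Taylor coefficients of the functions in (9) are at most $\Gamma^{16}2^{-i}$. Truncating and rounding therefore approximates them within $\zeta$ on each disk. So if $\rho_*(g)<\gamma$, the constraints can be met for one of the two signs $\varsigma$.

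Each constraint can be tested approximately, in time $(L\Gamma)^{O(1)}$, by sampling on a net of mesh $\Gamma^{-O(1)}$. Indeed, once the bound on $\operatorname{Re}F_U$ has been checked, all functions involved have Lipschitz constants $\Gamma^{O(1)}$. We fix a test that accepts whenever the constraint holds, and accepts only if it holds with the tolerances $2\zeta,\eta,1,4\eta$ doubled.

*Step 3: the search.* The unknowns are the labels of the disks centered in the closed upper half-plane. Each such disk meets the rays with angles in a subinterval of $[0,\pi]$. Two unknowns that share a constraint have intersecting intervals. This is because, for a disk centered below the real axis, the part above the axis lies in the mirror image of that disk.

Sweep the angle from $0$ to $\pi$. Maintain the list of labelings of the disks currently met that extend to an accepted labeling of all disks met so far. When a disk enters, extend each entry in all ways that pass the tests. When it leaves, drop its label and keep a back-pointer.

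The list never has more than $\exp(O(\log^3\Gamma))$ entries, so the sweep takes the time (5). If neither sign admits an accepted labeling, then $\rho_*(g)\ge\gamma$.

*Step 4: gluing.* Suppose a labeling is accepted. Take a smooth partition of unity $\{\chi_U\}$ on $\Delta'$, subordinate to the disks, with $\sum|\nabla\chi_U|=O(1/h)$. Put $\tilde F=\sum\chi_UF_U$. On $V\cap\Delta'$, for any disk $V$, (C1) gives
$$|\tilde F-F_V|\le4\zeta,\qquad\bar\partial\tilde F=\sum_U(F_U-F_V)\,\bar\partial\chi_U=O(\zeta/h).$$
Subtract from $\tilde F$ the Cauchy transform of $\bar\partial\tilde F$ over $\Delta'$, which is $O(\zeta/h)$, and average the result with its reflection. We obtain a real function $\hat F$, analytic inside $\Delta'$ and within $O(\zeta/h)$ of every $F_V$. Construct $\hat\delta$ from the $\delta_U$ in the same way.

Both functions are $O(\Gamma^{17})$ on $\Delta'$. Their first $\Gamma^9$ Taylor coefficients therefore determine them within $\zeta$ on $\overline{\mathbb D}$. Each coefficient can be computed within $O(\zeta/h)$ by quadrature of the labels on $\mathbb T$. This gives real polynomials $F$ and $\delta$ with rational coefficients that are within $O(\Gamma^{-24})$ of the labels on $\mathbb T$.

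Finally put $u=\varsigma(1+F/M)^M$ with $M=\Gamma^{50}$. This is a unit, and $\|u-\varsigma e^F\|=O(\Gamma^{-14})$. The required bounds follow from (C2) with doubled tolerances. ∎

### 5.3 Proof of Proposition 3

We place the zeros of $B$ in $2m$ tight clusters. On each cluster, a logarithm of moderate size must run through an arithmetic progression. The common differences act as nonnegative integer variables, and the condition at $\lambda=0$ imposes one linear equation on them.

Let $E$ be the given matrix, with rows indexed by $r=1,2,\dots$ Define
$$w_i=\sum_rE_{ri}K^r\quad(i<m),\qquad w_m=1-\sum_rK^r.$$
Then $|w_i|\le K^{m+1}\le e^{\sqrt K}$, and
$$\sum_{i=1}^mx_iw_i-1=(x_m-1)+\sum_rK^r\Big(\sum_{i<m}E_{ri}x_i-x_m\Big). \tag{10}$$

Put $t=K^{-2}$, $\ell=K^3$, $\mu=1/(40m^2)$, and
$$\beta(x)=\frac{x-1}{(x+1)(x+\mu)}=\frac1{1-\mu}\Big(\frac2{x+1}-\frac{1+\mu}{x+\mu}\Big).$$
For $\operatorname{Re}x\ge0$ we have
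$$|\beta(x)|\le\frac1\mu,\quad|(x-1)\beta(x)|\le\frac1\mu,\quad\operatorname{Re}\beta(x)\le2.1,\quad\text{and}\quad\beta(\mu)\le-\frac1{3\mu}. \tag{11}$$
The asymmetry between the last two bounds produces the gap.

For $k\in I:=\{\pm1,\dots,\pm m\}$, define
$$\beta_k(s)=\beta\Big(\frac{s-jk}t\Big),\qquad s_k(y)=jk+t+\frac{2(1+\mu)t}R\,y.$$
The next lemma is proved in Appendix C.

**Lemma 4.** *In time $m^{O(1)}$ one can compute distinct Gaussian rational points $s_{k,p}=s_k(y_{k,p})$, for $k\in I$ and $1\le p\le\ell$, with $|y_{k,p}|\le8\ell$ and $s_{-k,p}=\overline{s_{k,p}}$, such that the following holds. The Blaschke products*
$$B_k(s)=\prod_{p=1}^\ell\frac{s-s_{k,p}}{s+s_{-k,p}},\qquad B=\prod_{k\in I}B_k \tag{12}$$
*satisfy $\|dB/d\lambda\|\le R$ and*
$$|B_k(1)|\le e^{-9\sqrt K},\qquad|B_k(jk+\mu t)|\le e^{-9\sqrt K}. \tag{13}$$
*Moreover, there are bounded analytic functions $\psi_k$ on $\mathbb C_+$, with $\psi_{-k}(\bar s)=\overline{\psi_k(s)}$, such that*

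- **(a)** $\|\psi_k-R\beta_k\|\le R/4$;
- **(b)** $\psi_k(s_{k,p})=2\pi jp\operatorname{sgn}k$, *and* $\psi_k(s_{i,p})=0$ *for* $i\ne k$;
- **(c)** $\psi_k(1)=\tfrac12R^2w_{|k|}B_0$.

We take this $B$. By (13), $0<|B_0|\le R^{-9}$. Define $\theta$ by $\log(1+R^2B_0)=(R^2+\theta)B_0$, so that $|\theta|\le R^4|B_0|\le1$.

*Statements 1 and 2.* The function $\exp((R^2+\theta)B)$ proves statement 1. If $(x_1,\dots,x_{m-1})$ is an exact cover, put $x_m=1$ and
$$F=\sum_{k\in I}x_{|k|}\psi_k+\theta B.$$
By (10), (b) and (c), we have $e^F\in\mathcal U$. By (11) and (a), $\operatorname{Re}F\le4.7mR+1\le5mR$.

*Statement 3.* Suppose $u=e^F\in\mathcal U$, with $F$ real and
$$\operatorname{Re}F\le10m^2R=R/(4\mu).$$
We construct an exact cover. Write $F(s_{k,p})=2\pi j\,n_{k,p}$ with integers $n_{k,p}$.

*Step 1: the integers form progressions.* We use the finite-difference argument familiar from integer-valued analytic functions [19]. Fix $k$, and regard $F$ and $\psi_k$ as functions of $y$ on the disk $|y|\le R/10$, which $s_k$ maps into $\mathbb C_+$.

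Since $\operatorname{Re}F(s_{k,1})=0$, the Borel–Carathéodory inequality gives $F-F(s_{k,1})=O(R/\mu)$ on $|y|\le R/20$. Also $\psi_k=O(R/\mu)$. By Cauchy's estimates, on $|y|\le8\ell$ each of the two functions is within $O(\ell^2/(\mu R))=O(\mu^{-1}K^{-2})$ of an affine function with slope $O(1/\mu)$. By (b), the slope for $\psi_k$ has modulus at least $1/4$. Hence, on this disk,
$$F=\alpha+\alpha'\psi_k+O(\mu^{-2}K^{-2}),\qquad\alpha'=O(1/\mu).$$

For large $C_0$, the second differences of $p\mapsto n_{k,p}$ thus have modulus less than one, so they vanish. There are therefore integers $a_k$ and $x_k=O(1/\mu)$ such that
$$G_k:=F-x_k\psi_k-2\pi ja_k$$
vanishes at the zeros of $B_k$. Since $F$ is real, $x_{-k}=x_k$.

*Step 2: $a_k=0$ and $x_k\ge0$.* Suppose $G$ is analytic in $\mathbb C_+$, satisfies $\operatorname{Re}G\le R^2/8$, and vanishes at the zeros of a finite Blaschke product $\Theta$. Then $G/(R^2/4-G)$ is bounded by one, and hence by $|\Theta|$. Consequently
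$$|G|\le\tfrac12R^2|\Theta|\quad\text{wherever }|\Theta|\le\tfrac12. \tag{14}$$

We have $\operatorname{Re}G_k\le O(R/\mu^2)\le R^2/8$. By (13) and (14), $|G_k|\le R^{-7}$ at $s=1$ and at $s=jk+\mu t$.

At $s=1$, both $F$ and $x_k\psi_k$ have modulus less than one, by (c) and (13). So $a_k=0$. If $x_k\le-1$, then (11) and (a) give
$$\operatorname{Re}F(jk+\mu t)\ge\frac R{3\mu}-\frac R4-1>\frac R{4\mu},$$
a contradiction.

*Step 3: the linear equation.* By Step 2 and (b), the function $G=F-\sum_{k\in I}x_k\psi_k$ vanishes at all zeros of $B$. Also $\operatorname{Re}G\le O(mR/\mu^2)\le R^2/8$. Apply (14) at $s=1$, use (c), and divide by $R^2|B_0|$:
$$\Big|1+\theta R^{-2}-\sum_{i=1}^mx_iw_i\Big|\le\frac12.$$
The sum is an integer, so it equals $1$.

The coefficients of the powers of $K$ in (10) are integers of modulus $O(m^3)<K$, so they all vanish. Thus $x_m=1$ and $E(x_1,\dots,x_{m-1})^{\mathsf T}=\mathbf 1$. The $x_i$ are nonnegative integers and $E$ has no zero column, so they form an exact cover. ∎

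## 6 Application to Sensitivity Reduction

The same obstruction applies to the problem of sensitivity reduction by a stable controller [7]. Define
$$\sigma_*(g):=\inf_{\delta\in\mathbb S(g)}\|(1-g\delta)^{-1}\|.$$

**Corollary 1.** *There is an absolute $c>0$ such that, for every fixed $d$, it is NP-hard to distinguish $\sigma_*(g)\le\gamma$ from $\sigma_*(g)\ge\gamma^{L^c}$, given a strictly proper $g\in\mathcal G$ of length $L$ with the PIP and an integer $\gamma\ge2^{L^d}$.*

*Proof.* Use (7) and take $\hat g=N/Y$. This factorization is coprime, and $1\le|Y|\le3R^2$ on $\mathbb T$. As $\delta$ ranges over $\mathbb S(\hat g)$, the function $u=1/(Y-N\delta)$ ranges over the units in $\mathcal U$, and the sensitivity is $Yu$. Such units exist because $\rho_*(N/D)$ is finite.

If an exact cover exists, (8) provides a unit in $\mathcal U$ of norm at most $2e^{5mR}$. Then $\sigma_*(\hat g)\le6R^2e^{5mR}\le2^{9mR}=:\gamma$. Otherwise, Proposition 3 gives $\sigma_*(\hat g)\ge e^{10m^2R}\ge\gamma^m$. Choose $R$ as in Theorem 2. ∎

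## 7 Conclusions

For SISO discrete-time plants, the RIR can be approximated globally in time quasi-polynomial in its size, the condition bound and the inverse accuracy. For exponentially large radii, even its logarithm is NP-hard to approximate. It is also NP-hard to decide exactness of the small-gain bound when the plant has many peaks.

The algorithm has large constants and is not proposed as a practical method. We do not know whether (5) can be improved to a polynomial in $\kappa+\gamma+1/\varepsilon$.

## Appendix A. Proof of Lemma 2

Let $\Omega=\operatorname{diag}(\nu_k)$ and $\xi=(\xi_k)$. Then $\Omega\Lambda-\Lambda\Omega=\xi\mathbf 1^{\mathsf T}-\mathbf 1\xi^{\mathsf T}$. Put
$$c=\mathbf 1+j\xi,\qquad r=-\Lambda^{-1}c,\qquad v(s)=(sI-j\Omega)^{-1}r,$$
$$a=-1+j\xi^{\mathsf T}v,\qquad b=1+\mathbf 1^{\mathsf T}v,\qquad g=\frac{b+a}{b-a}.$$
Then $W=a/b$ and $g(\infty)=0$. Symmetry of the data makes $a$ and $b$ real. For rational data they are computed by linear algebra over $\mathbb Q(j)$.

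The commutation identity gives
$$(sI-j\Omega)\Lambda v=a\mathbf 1-jb\xi. \tag{15}$$
For imaginary $s$ away from the nodes, multiply (15) on the left by $v^*$. The left side becomes $c^*v=b-a-2$, and the right side becomes $a\bar b+\bar ab+b-a$. Hence
$$\operatorname{Re}(a\bar b)=-1, \tag{16}$$
and so $|g|<1$ at these points.

If $r_k=0$, then $v$ is analytic at $j\nu_k$, and row $k$ of (15) gives $a=j\xi_kb$ there. This contradicts (16) by continuity. Thus $b$ has a simple pole at every node. Row $k$ of (15) now reads
$$W-j\xi_k=(s-j\nu_k)(\Lambda v)_k/b,$$
and $(\Lambda v)_k/b\to\Lambda_{kk}$ as $s\to j\nu_k$. On the axis $\operatorname{Re}W=-|b|^{-2}$, so (3) holds with $\operatorname{Re}c_k=|r_k|^{-2}$.

By (15), $a$ and $b$ have no common zero. The poles of $g$ are therefore the zeros of $b-a=2+c^*v$. With multiplicity, these are the eigenvalues of $A=j\Omega-\tfrac12rc^*$, and none is imaginary. Direct computation gives
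$$\Lambda A+A^*\Lambda=\mathbf 1\mathbf 1^{\mathsf T}+\xi\xi^{\mathsf T}\succeq0.$$
So $x^*\Lambda x$ is nondecreasing along $\dot x=Ax$. It is thus nonpositive on the stable subspace of $A$ and nonnegative on the antistable subspace.

Since $\Lambda$ is nonsingular, the dimensions of these subspaces are at most the numbers of negative and positive eigenvalues of $\Lambda$, respectively. The dimensions sum to the size of $\Lambda$, so both bounds are equalities. ∎

## Appendix B. Proof of Lemma 3

Let $f=(1,\tfrac12,\dots,\tfrac1m)^{\mathsf T}$ and $\alpha=m/f^{\mathsf T}f$. The rational parameters $c$, $p_i$, $q_i$ and a small $\tau>0$ are chosen below. For $1\le i\le m$ and $\sigma=\pm1$, take the triple
$$\nu=i+\sigma p_i\tau,\qquad\xi=\frac\alpha\nu-\nu+c\sigma p_i\tau,\qquad\xi'=2m-1-\frac\alpha{\nu^2}+\Big(\sigma q_i+\frac12\Big)\tau,$$
together with its reflection. The nodes form $2m$ close pairs, near $\pm1,\dots,\pm m$. The divided difference of $\alpha/\nu-\nu$ at $\nu$ and $\tilde\nu$ is $-1-\alpha/(\nu\tilde\nu)$.

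*One node from each pair.* Signs $\sigma_1,\dots,\sigma_m$ select a symmetric set $S$ containing one node from each pair. On even and odd vectors, $\Lambda_S$ splits into two $m\times m$ blocks. These are analytic in $\tau$, and at $\tau=0$ they equal
$$2mI-2\,\mathbf 1\mathbf 1^{\mathsf T}\qquad\text{and}\qquad2mI-2\alpha ff^{\mathsf T}.$$
Each has a simple zero eigenvalue, with eigenvector $\mathbf 1$ and $f$ respectively. All other eigenvalues equal $2m$.

By first-order perturbation theory, the two small eigenvalues are
$$\tau\Big(\frac12+\sum_i\sigma_ia_i^\pm\Big)+O(\tau^2), \tag{17}$$
where
$$a_i^+=\frac{q_i}m+ch_i^+p_i,\qquad a_i^-=\frac{\alpha q_i}{mi^2}+\Big(\frac{4\alpha}{i^3}+ch_i^-\Big)p_i.$$
The numbers $h_i^\pm$ come from the divided differences of the term $\sigma p_i\tau$ in $\xi$. They are rational, depend only on $i$ and $m$, and are computable in polynomial time. Their values do not matter.

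The determinant of the map $(q_i,p_i)\mapsto(a_i^+,a_i^-)$ is affine in $c$ and nonzero at $c=0$. Some integer $c\in[2m+1,3m+1]$ therefore makes all $m$ determinants nonzero. Fix such a $c$ and solve $a_i^\pm=\pm w_i$. Then $p_i\ne0$, since otherwise $a_i^+$ and $a_i^-$ could not have opposite signs.

By (17), for small $\tau$ we have $\Lambda_S\succ0$ if $\sum\sigma_iw_i=0$, and $\Lambda_S\not\succeq0$ otherwise.

*The full matrix.* As $\tau\to0$, the matrix $\Lambda$ converges. On vectors that are antisymmetric within each pair, the limit is $(2m-c)I\prec0$. On vectors that are symmetric within each pair, it is
$$(2m+c)I-2\big[1+\alpha/(il)\big]_{i,l\in\{\pm1,\dots,\pm m\}}\succeq(c-2m)I\succ0,$$
since the bracketed matrix has eigenvalues $2m$ and $0$. This proves statement 1 for small $\tau$.

It also shows that $\Lambda_S\not\succeq0$ whenever $S$ contains a whole pair. Every other symmetric set of $2m$ nodes contains exactly one node from each pair. Statements 2 and 3 follow.

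*Size of $\tau$.* The inertia of a symmetric matrix is determined by the signs of the coefficients of its characteristic polynomial. For all principal submatrices of $\Lambda$, these coefficients are quotients of integer polynomials in $\tau$. Their degrees and coefficient lengths are bounded by a single polynomial in the input length. The same holds for the differences of nodes.

By Cauchy's root bound, all these signs are constant on $(0,2^{-P}]$, where $P$ is polynomial in the input length. We take $\tau=2^{-P}$. ∎

## Appendix C. Proof of Lemma 4

The nodes of each cluster must solve equations that depend on the nodes of the other clusters. We find them by a contraction.

*Estimates.* At first let the $y_{k,p}$ be independent complex variables with $|y_{k,p}|\le100\ell$, and define $B_k$ and $B$ by (12). Put $c_k=jk+t$, $Q_k=B/B_k$, $H_k=\lambda Q_k$, and
$$\varphi_k=R\beta_k\frac{H_k}{H_k(c_k)}+\frac12R^2w_{|k|}B_k(1)\,Q_k. \tag{18}$$
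This function vanishes at the nodes of the other clusters and satisfies (c).

Let $b_k=(s-c_k)/(s+\bar c_k)$. On $\overline{\mathbb C}_+$, each factor of $B_k$ differs from $b_k$ by $O(\ell/R)=O(K^{-5})$. Moreover,
$$|b_k(1)|\le1-t/(2m^2),\qquad|b_k(jk+\mu t)|\le1-\mu.$$
Both moduli in (13) are therefore at most $2e^{-K/(2m^2)}\le e^{-9\sqrt K}$. In particular, the second term of (18) is $O(R^{-6})$.

The function $H_k$ differs by $O(m/K^2)$ from the Blaschke product $H_k^0=\lambda\prod_{i\ne k}b_i^\ell$. At points of $\overline{\mathbb C}_+$ within $1/2$ of $c_k$, we have $|b_i'|\le8t$ for $i\ne k$. Hence $dH_k^0/ds=O(m\ell t)=O(mK)$ there. Since $|H_k^0|\le1$ everywhere and $|H_k^0(jk)|=1$, it follows that $|H_k(c_k)|\ge1/2$ and
$$H_k(s)/H_k(c_k)=1+O\big(m/K^2+mK|s-c_k|\big)\quad\text{on }\overline{\mathbb C}_+. \tag{19}$$
The first two bounds in (11) now give
$$\|\varphi_k-R\beta_k\|=O\big(Rm/(\mu K)\big)\le R/8. \tag{20}$$
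Also, $R\beta_k(s_k(y))=y+O(|y|^2/R)$ for $|y|\le R/10$. Together with (19), this yields
$$|\varphi_k(s_k(y))-y|\le\ell\qquad\text{for }|y|\le100\ell. \tag{21}$$

*The fixed point.* Consider the map
$$y_{k,p}\ \longmapsto\ 2\pi jp\operatorname{sgn}k+\big(y_{k,p}-\varphi_k(s_{k,p})\big).$$
The bracket is holomorphic in all the variables on the polydisk of radius $100\ell$, and it is bounded by $\ell$ there by (21). The map thus sends the polydisk of radius $8\ell$ into that of radius $(2\pi+1)\ell$. By Cauchy's estimate, its Lipschitz constant there, in the maximum norm, is at most $1/92$. It preserves the symmetry $y_{-k,p}=\overline{y_{k,p}}$.

Start at zero and perform $O(m\ell\log R)$ iterations, rounding symmetrically to $O(m\ell\log R)$ bits. Since $\log R\le\sqrt K$, this takes time $m^{O(1)}$. It gives symmetric Gaussian rational nodes with
$$|\varphi_k(s_{k,p})-2\pi jp\operatorname{sgn}k|\le R^{-5m\ell}.$$

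*Removing the residuals.* Fix these nodes. By (21) and Cauchy's estimate, $y\mapsto\varphi_k(s_k(y))$ is 2-Lipschitz on $|y|\le8\ell$. So the $y_{k,p}$ of one cluster are at least $3$ apart. Any two points among the nodes and $s=1$ therefore have pseudohyperbolic distance $|s-s'|/|s+\overline{s'}|\ge1/R$.

For each node, take the Blaschke product vanishing at the other nodes and at $s=1$, and scale it to equal $1$ at that node. Its norm is at most $R^{2m\ell}$. Adding multiples of these functions to $\varphi_k$ removes the residuals and changes $\varphi_k$ by at most $\ell R^{-3m\ell}\le1$. The resulting $\psi_k$ has the required symmetry and satisfies (b) and (c). It satisfies (a) by (20).

Finally, in the variable $\lambda$, every zero of $B$ has modulus at most $1-t/(4m^2)$. Each factor thus has derivative at most $8m^2/t$, and $\|dB/d\lambda\|\le16m^3K^5\le R$. ∎
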